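# A Square-Root Law for Compiling Linear Threshold Functions and Its Application to Verification of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One approach to verifying a neural network is to compile it into a Boolean representation on which queries are tractable, such as an ordered binary decision diagram (OBDD), a sentential decision diagram (SDD) or, more generally, a circuit in decomposable negation normal form (DNNF). Already for one neuron, the size appears to depend on three things: the margin, the variable ordering and the target language.

We show that, after a small random perturbation of the weights, essentially only the margin matters. Take any linear threshold function with $n$ variables, add Gaussian noise of inverse polynomial magnitude, and let $\rho$ be the resulting margin. With high probability, every variable ordering gives an OBDD of size at most $\rho^{-1/2}$, while every DNNF has size at least $\rho^{-1/2+o(1)}$, both up to a factor $n^{O(\log n)}$. Thus an arbitrary ordering is nearly optimal among all DNNFs, instance by instance.

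We also show that a network with a fixed number of Gaussian neurons in its first layer has DNNF size $2^{n/2\pm O(\sqrt n)}$, provided that the later layers compute a non-constant function. The previous DNNF lower bound for a linear threshold function was $2^{\Omega(\sqrt n)}$.

**Keywords:** Linear threshold function · Binary decision diagram · DNNF · Margin · Smoothed analysis

## 1 Introduction

Questions about the robustness of a Neural Network (NN) become easier once the network is written in a tractable Boolean form. Shi et al. [16] obtain such a form by converting each neuron, that is, each linear threshold function (LTF), into an OBDD and then combining the diagrams. The first step is already expensive: the construction of Chan and Darwiche [5] can produce about $2^{n/2}$ nodes.

Tang, Hatano and Takimoto [19] point out that this construction also leaves the user with $n!$ variable orderings to choose from. They use boosting to avoid the choice and obtain an aligned BDD (ABDD) of size $\tilde O(n^2/\rho^4)$, where $\rho$ is the margin. An ABDD may test a variable repeatedly, and for robustness analysis they convert it further into an SDD. Their work suggests three questions. What is the true dependence of the size on the margin? How much can a search over orderings gain? And how much can a richer tractable language gain?

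Without further assumptions, the margin does not determine the size. The LTF comparing two $n/2$-bit numbers has margin $\Theta(2^{-n/2})$, and its OBDD has size $O(n)$ in one ordering and $\Omega(2^{n/2})$ in another. However, this example needs weights that are tuned to exponential precision.

In this paper, we answer the three questions for an arbitrary LTF whose weights carry a little noise. Our main result (Theorem 1) is that

$$\text{size of the best DNNF}\;\approx\;\text{size of the OBDD in the worst ordering}\;\approx\;\rho^{-1/2},$$

where $\approx$ hides a quasi-polynomial factor and an $o(1)$ in the exponent. A large margin is therefore necessary for a compact representation, as well as sufficient. Table 1 compares our bounds with earlier ones.

**Table 1.** Sizes of representations of an LTF with margin $\rho$. The rows for Theorem 1 assume inverse polynomial noise and omit a factor $n^{O(\log n)}$.

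| Result | Representation | Size | Applies to |
|---|---|---|---|
| [5, 11] | OBDD, any ordering | $O(2^{n/2})$ | every LTF |
| [19] | ABDD | $\tilde O(n^2/\rho^4)$ | every LTF |
| [16], after rounding | OBDD, any ordering | $\mathrm{poly}(n)/\rho$ | every LTF |
| [7] | DNNF | $\ge 2^{\Omega(\sqrt n)}$ | one family |
| Theorem 1 | OBDD, any ordering | $\le\rho^{-1/2}$ | every LTF plus noise |
| Theorem 1 | DNNF | $\ge\rho^{-1/2+o(1)}$ | every LTF plus noise |
| Theorem 2 | DNNF | $\ge 2^{n/2-5\sqrt n}$ | Gaussian LTFs and NNs |

Section 2 gives the definitions and an overview. Section 3 develops the square-root law. Section 4 treats whole networks, Section 5 derives worst-case consequences, and Section 6 concludes. The proofs are in the Appendix.

**Related work.** Hosaka et al. [11] proved a lower bound of $2^{\Omega(\sqrt n)}$ for OBDDs of an LTF under the best ordering. Takenaga et al. [18] raised it to $2^{\Omega(n^{1-\epsilon})}$, and de Colnet [7] proved $2^{\Omega(\sqrt n)}$ for DNNFs. These results concern specially designed weights. For restricted knapsack algorithms, Chvátal [6] obtained exponential lower bounds from random weights, and Alekhnovich et al. [2] reached the exponent $n/2$ in a model of backtracking.

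Our noise model is that of Spielman and Teng [17]. Beier and Vöcking [3] applied smoothed analysis to binary optimization, where they control the gaps around an optimal solution. We need to control all inputs near the threshold.

Several of our tools have known origins. The upper bound refines the meet-in-the-middle argument of Horowitz and Sahni [10] and uses the interval-based construction of [1, 5]. Lemma 2 combines the rectangle property of DNNFs [4] with the thin-set argument for monotone arithmetic circuits [9]. Lemma 3 is in the spirit of the bound of Kane and Tao [14] on additive energy in the cube, which also proceeds one coordinate at a time. The upper bound for networks adapts the reduction to vector domination in [12].

## 2 Preliminaries

Logarithms have base 2, and $n$ is assumed to be sufficiently large.

### 2.1 Neurons and Margins

For $\theta=(w,b)\in\mathbb R^n\times\mathbb R$ and $x\in\{-1,1\}^n$, let $\ell_\theta(x)=w\cdot x+b$. The neuron $f_\theta$ outputs $1$ if $\ell_\theta(x)\ge0$ and $-1$ otherwise. We define

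$$\rho(\theta)=\min_x\frac{|\ell_\theta(x)|}{\|\theta\|_1}\le 1,\qquad K_\theta(\delta)=\#\{x:|\ell_\theta(x)|\le\delta\},$$

and omit $\theta$ when it is clear. For a non-constant neuron, normalizing by $\|w\|_1$ as in [19] changes $\rho$ by a factor of at most 2.

### 2.2 Definition of OBDD and DNNF

An OBDD is a binary decision diagram in which every path tests distinct variables in the order given by one fixed ordering. We write $\mathrm{OBDD}_{\max}(f)$ for the minimum number of nodes of an OBDD for $f$, maximized over all $n!$ orderings.

A DNNF is a circuit of binary $\wedge$- and $\vee$-gates over literals and constants, in which the two children of each $\wedge$-gate mention disjoint sets of variables. We write $\mathrm{DNNF}(f)$ for the minimum number of gates, including inputs. A DNNF is *deterministic* if the children of each $\vee$-gate are mutually exclusive. OBDDs, free BDDs and SDDs all convert to DNNFs with linear overhead (see [4, 8]), so lower bounds on $\mathrm{DNNF}(f)$ apply to each of them. They do not apply to ABDDs.

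A DNNF is *smooth* if it has no constants, its output mentions all variables, and the children of each $\vee$-gate mention the same variables. A satisfiable DNNF of size $s$ can be made smooth with size $O(ns)$, by propagating constants and conjoining terms $x_i\vee\neg x_i$.

### 2.3 Rectangles and Grids

**Definition 1 (Thick rectangle).** A rectangle is a set $A\times B$ with $A\subseteq\{-1,1\}^S$ and $B\subseteq\{-1,1\}^{[n]\setminus S}$ for some $S\subseteq[n]$. It is *$L$-thick* if $|A|>L$ and $|B|>L$.

Let $x^U$ denote $x$ with the coordinates in $U$ flipped.

**Definition 2 (Grid).** A *$t$-grid* in $N\subseteq\{-1,1\}^n$ is a tuple $(x,U_1,\dots,U_t,V_1,\dots,V_t)$ with $U_i,V_j\subseteq[n]$ such that, for all $i$ and $j$,

$$U_i\cap V_j=\varnothing\qquad\text{and}\qquad x,\ x^{U_i},\ x^{V_j},\ x^{U_i\cup V_j}\in N.$$

### 2.4 Overview of our method

Suppose that $Z$ inputs lie fairly close to the threshold. Meeting in the middle then gives an OBDD of size about $\sqrt Z$ in any ordering. If the values $\ell(x)$ of these inputs are evenly spread, the margin is about $1/Z$, and about $\sqrt Z$ inputs lie within $1/\sqrt Z$ of the threshold. We show that so thin a slab contains no thick rectangle, for any partition of the variables. Each gate of a DNNF can then account for only a few of its points.

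There are two difficulties. First, $Z$ may be far smaller than the number $2^n$ of partitions, so a union bound over partitions is too expensive. We replace it by a count of grids that does not depend on $n$.

Second, the values need not be evenly spread, since the threshold may lie in a gap beside a large cluster. We show that when the count drops sharply from one scale to the next, it is at most about the square root of the count at the preceding scale. An even scale is therefore reached within $O(\log n)$ steps.

## 3 The Square-Root Law

### 3.1 Problem Setting

**Definition 3 (Smoothed neuron).** Let $\bar\theta\in\mathbb R^{n+1}$ be arbitrary with $\|\bar\theta\|_1\le1$, and let $0<\tau\le1$. The *$\tau$-smoothed neuron* is $f_\theta$ with $\theta=\bar\theta+\tau\gamma$, where $\gamma$ is a standard Gaussian vector.

The compiler sees $\theta$ and must represent $f_\theta$ exactly. It may choose its ordering or circuit structure after the noise is drawn.

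### 3.2 The Compilation Algorithm

We use the following procedure from [1, 5]. Number the variables according to the given ordering. After $x_1,\dots,x_k$ are fixed, the remaining subfunction depends only on $a=b+\sum_{i\le k}w_ix_i$, and the real numbers $a$ giving the same subfunction form an interval. Each level stores the intervals found so far in a search tree. Level $n$ starts with the two leaves, whose intervals are $(-\infty,0)$ and $[0,\infty)$.

> **Algorithm 1.** Build$(k,a)$, first called with $(0,b)$.
>
> 1. If a stored interval of level $k$ contains $a$, return its node.
> 2. Let $v^\pm=\text{Build}(k+1,\,a\pm w_{k+1})$, with intervals $I^\pm$.
> 3. Create a node testing $x_{k+1}$ with children $v^\pm$. Store it with the interval $(I^+-w_{k+1})\cap(I^-+w_{k+1})$ and return it.

Each subfunction at each level is expanded once. If $s$ nodes are created, the algorithm uses $O(ns)$ arithmetic operations and comparisons.

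### 3.3 Analyses

The size is controlled by the number of inputs of low margin.

**Lemma 1.** *Let $\delta>0$ and $M=\lfloor2\|\theta\|_1/\delta\rfloor+1$. For every ordering, Algorithm 1 creates at most $(n+1)\big(M+\sqrt{MK(\delta)}\big)$ nodes.*

The next lemma turns the absence of thick rectangles into a lower bound.

**Lemma 2.** *Let $\varepsilon>0$ and $L\ge1$, and suppose that $\{x:|\ell(x)|\le5\varepsilon\}$ contains no $L$-thick rectangle. Let $T\subseteq\{x:\varepsilon\le\ell(x)\le2\varepsilon\}$. If a Boolean function $g$ equals $1$ on $T$ and equals $-1$ wherever $\ell\le-\varepsilon$, then*

$$\mathrm{DNNF}(g)=\Omega\big(|T|/(nL^3)\big).$$

To exclude thick rectangles, we count grids. For $Z\ge1$, put

$$X_t(Z)=\min\{Z^{13/\log t},\ 4^{n/t}\}.$$

**Lemma 3.** *For $t\ge16$, a set $N\subseteq\{-1,1\}^n$ of size $Z\ge1$ contains at most $\big(Z\,X_t(Z)\big)^t$ $t$-grids.*

The trivial bound is $Z^{2t+1}$. Nearly halving this exponent is what produces the square root in our lower bound.

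In the next two lemmas, $\theta=\theta'+\eta\gamma$, where $\theta'$ and $\eta>0$ are fixed and $\gamma$ is standard Gaussian. The set $N\subseteq\{-1,1\}^n$ is fixed and has size $Z\ge1$.

**Lemma 4.** *Let $t\ge16$ and $\varepsilon=\eta/\big(8\sqrt{Z\,X_t(Z)}\big)$. With probability at least $1-4^{-t}$, the set $\{x\in N:|\ell(x)|\le5\varepsilon\}$ contains no $2^t$-thick rectangle.*

**Lemma 5.** *Let $\delta=\eta/n^7$ and $\nu(I)=\#\{x\in N:\ell(x)\in I\}$. For each fixed interval $I\subseteq[-\delta,\delta]$ of positive length, with probability $1-O(n^{-2})$,*

$$\nu(I)\ \ge\ \frac{|I|}{4\delta}\,\nu([-\delta,\delta])-3n\sqrt{Z|I|/\eta}.$$

The error term in Lemma 5 grows only as $\sqrt Z$. Applying the lemma at $O(\log n)$ scales leads to our main theorem.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $f=f_\theta$ be any $\tau$-smoothed neuron, let $\rho=\rho(\theta)$, and let $Q=(n^{\log n}/\tau)^C$. With probability at least $1-1/n$, both of the following hold.*

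*(i) For every ordering, Algorithm 1 takes at most $Q\rho^{-1/2}$ operations. In particular,*

$$\mathrm{OBDD}_{\max}(f)\le Q\,\rho^{-1/2}.$$

*(ii) We have*

$$\mathrm{DNNF}(f)\ \ge\ Q^{-1}\,\rho^{-1/2}\cdot\max\big\{\rho^{7/\log\log n},\ 2^{-4\sqrt n}\big\}.$$

Eliminating $\rho$ between the two parts gives the following.

**Corollary 1.** *Fix $0<\alpha\le1$. For large $n$, every $\tau$-smoothed neuron satisfies $\mathrm{OBDD}_{\max}(f)\le Q^3\,\mathrm{DNNF}(f)^{1+\alpha}$ with probability at least $1-1/n$.*

## 4 Circuit Construction for Networks

A network with $h$ threshold neurons in its first layer computes $g=G(f_{\theta^1},\dots,f_{\theta^h})$, where $G:\{-1,1\}^h\to\{-1,1\}$ represents all later layers. For fixed $h$, the exponent of the DNNF size is the same as for a single neuron.

**Theorem 2.** *Fix $h\ge1$.*

*(i) For all weights and all $G$, the function $g$ has a deterministic DNNF of size $n^{O(h)}2^{n/2}$.*

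*(ii) Let $\theta^1,\dots,\theta^h$ be independent standard Gaussian vectors. With probability $1-o(1)$, every non-constant $G$ gives $\mathrm{DNNF}(g)\ge2^{n/2-5\sqrt n}$.*

Any exact compilation that ends in an SDD is subject to (ii), however small its intermediate diagrams and circuits are.

## 5 Worst-Case Consequences

Without noise, the worst-case exponent of $1/\rho$ is $1$.

**Corollary 2.** *Let $0<\rho\le1/2$ and $s=\min\{1/\rho,\,2^{n/2}\}$. Every LTF with $n$ variables and margin at least $\rho$ has an OBDD of size $O(ns)$ in every ordering. Some such LTF has DNNF size at least $s\cdot2^{-O(\sqrt{\log s})}$.*

Our bounds also limit pure dynamic programming. Fix the item sizes and the capacity of a knapsack. A $(\max,+)$-circuit [13] for it takes the nonnegative profits and the constant $0$ as inputs, and computes the optimal total profit with binary $\max$- and $+$-gates.

**Corollary 3.** *There are knapsacks with $n$ items for which every $(\max,+)$-circuit has size at least $2^{n/2-O(\sqrt n)}$.*

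The exponent of Horowitz and Sahni [10] is thus optimal in this model, although it has recently been improved for deciding Subset Sum [15].

## 6 Conclusion

We showed that the cost of compiling a slightly noisy neuron is essentially the inverse square root of its margin. This holds for every variable ordering, and no sublanguage of DNNF does substantially better. The results are asymptotic and concern exact compilation. We do not know whether the factor $n^{O(\log n)}$ can be made polynomial, or whether the $o(1)$ in the exponent can be removed.

## 7 Appendix

### 7.1 Proof of Lemma 1

Fix a level $k$ and write $x=(y,z)$, where $y$ consists of the first $k$ variables. Put

$$a(y)=b+\sum_{i\le k}w_iy_i,\qquad c(z)=-\sum_{i>k}w_iz_i,$$

so that $\ell(x)=a(y)-c(z)$. Cover $[-\|\theta\|_1,\|\theta\|_1]$ by $M$ disjoint half-open intervals of length $\delta$. Let $p_j$ and $q_j$ be the numbers of $y$ and of $z$ whose values lie in the $j$th interval. A pair in a common interval has $|\ell|\le\delta$, so $\sum_jp_jq_j\le K(\delta)$.

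The subfunction of $y$ is determined by $\{z:c(z)\le a(y)\}$. Hence the $j$th interval contributes at most $\min\{p_j,q_j+1\}\le1+\sqrt{p_jq_j}$ subfunctions. By Cauchy–Schwarz, the level has at most $M+\sqrt{MK(\delta)}$ nodes. ∎

### 7.2 Proof of Lemma 2

We may assume $|T|>L$. It suffices to show that a smooth DNNF for $g$ has at least $|T|/(2L^3)$ gates.

For each $x\in T$, fix a *certificate*: starting at the output, keep both children of each $\wedge$-gate and one satisfied child of each $\vee$-gate. By decomposability and smoothness, this is a tree with exactly one leaf for each variable. For a gate $v$ with variable set $S_v$, let $T_v$ consist of the points of $T$ whose certificates contain $v$. Let $A_v$ and $B_v$ be the projections of $T_v$ onto $S_v$ and its complement.

Take $x,y\in T_v$. Exchanging the subtrees at $v$ gives certificates for the points $z,z'$ obtained from $x,y$ by exchanging the coordinates in $S_v$. Thus $g(z)=g(z')=1$, and so $\ell(z),\ell(z')>-\varepsilon$. Moreover,

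$$\ell(z)+\ell(z')=\ell(x)+\ell(y)\le4\varepsilon.$$

Both values therefore lie in $(-\varepsilon,5\varepsilon)$. It follows that $A_v\times B_v\subseteq\{|\ell|\le5\varepsilon\}$, and hence $\min\{|A_v|,|B_v|\}\le L$.

Call $v$ *large* if $|A_v|>L$. The output is large and no literal is large. So the certificate of each $x\in T$ contains a large gate $v$ none of whose children in that certificate is large. Charge $x$ to such a gate.

A point charged to $v$ has at most $|B_v|\le L$ possible restrictions outside $S_v$. It has at most $L^2$ possible restrictions to $S_v$ if $v$ is an $\wedge$-gate, and at most $2L$ if $v$ is an $\vee$-gate. Each gate is thus charged at most $2L^3$ times. ∎

### 7.3 Proof of Lemma 3

A grid is determined by $x$, the set $\bigcup_iU_i$, and the $t$ points $x^{U_i\cup V_i}$. This gives the bound $2^nZ^{t+1}\le(Z\,4^{n/t})^t$.

For the other bound we use an inequality for the Shannon entropy $H$.

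**Claim.** *Let $\alpha,\beta\in\{0,1\}^t$ be random vectors such that at least one of them is always zero. Put $s=\sum_iH(\alpha_i)+\sum_jH(\beta_j)$. Then*

$$H(\alpha,\beta)\le\frac1t\sum_{i,j}H(\alpha_i\vee\beta_j)+\frac{6s}{\log t}.\tag{1}$$

*Proof of the claim.* Put $q=t^{-1/4}\le1/2$. Call one of the $2t$ bits *heavy* if it equals $1$ with probability at least $q$. Let $\pi$ range over the $t$ cyclic shifts of $[t]$.

*Case 1: at least $\sqrt t$ bits are heavy.* One of them, say $\alpha_1$, has entropy at most $s/\sqrt t$. Let $a=\Pr[\alpha_1=1]\ge q$. From $H(\alpha_1)\ge2\min\{a,1-a\}$ we get $1-a\le H(\alpha_1)/(2q)$.

The vector $(\alpha_i\vee\beta_{\pi(i)})_i$ leaves at most two possibilities for $(\alpha,\beta)$, and only one if $\alpha_1=1$. Hence

$$H(\alpha,\beta)\le\sum_iH(\alpha_i\vee\beta_{\pi(i)})+H(\alpha_1)+(1-a).$$

The last two terms sum to at most $H(\alpha_1)/q\le st^{-1/4}\le6s/\log t$. Averaging over $\pi$ gives (1).

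*Case 2: fewer than $\sqrt t$ bits are heavy.* Put $D_{ij}=H(\alpha_i,\beta_j\mid\alpha_i\vee\beta_j)$. Averaging $H(\alpha,\beta)\le\sum_iH(\alpha_i,\beta_{\pi(i)})$ over $\pi$ gives

$$H(\alpha,\beta)\le\frac1t\sum_{i,j}H(\alpha_i\vee\beta_j)+\frac1t\sum_{i,j}D_{ij}.$$

Since $\alpha_i\beta_j=0$, either bit determines the other once their OR is known. Consequently,

$$D_{ij}\le\min\big\{H(\alpha_i),\ H(\beta_j),\ \Pr[\alpha_i=1]+\Pr[\beta_j=1]\big\}.$$

The pairs containing a given heavy bit contribute at most $s$ to $\sum D_{ij}$. A bit that equals $1$ with probability $a<q$ has entropy at least $a\log(1/q)=a(\log t)/4$. So the pairs without a heavy bit contribute at most $4ts/\log t$. Altogether,

$$\frac1t\sum_{i,j}D_{ij}\le s\Big(\frac1{\sqrt t}+\frac4{\log t}\Big)\le\frac{6s}{\log t}.$$

This proves the claim.

Now fix $x\in N$ and choose uniformly among the $\Gamma_x$ grids based at $x$. For $k\in[n]$, let $\alpha_i^k$ indicate $k\in U_i$ and let $\beta_j^k$ indicate $k\in V_j$. One of $\alpha^k,\beta^k$ is always zero. Write $P_k=(\alpha^m,\beta^m)_{m<k}$. By the chain rule,

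$$\log\Gamma_x=\sum_kH(\alpha^k,\beta^k\mid P_k).$$

Apply (1) conditionally on each value of $P_k$. Since conditioning reduces entropy,

$$\sum_kH(\alpha_i^k\vee\beta_j^k\mid P_k)\le H(U_i\cup V_j)\le\log Z,$$

where the last step uses $x^{U_i\cup V_j}\in N$. Likewise, $\sum_kH(\alpha_i^k\mid P_k)$ and $\sum_kH(\beta_j^k\mid P_k)$ are at most $\log Z$. Therefore $\log\Gamma_x\le(t+12t/\log t)\log Z$. Summing over $x$ and using $1\le t/\log t$, we obtain at most $Z^{t+13t/\log t}$ grids. ∎

### 7.4 Proof of Lemma 4

An affine subspace of dimension $d$ contains at most $2^d$ points of the cube, because its projection onto some $d$ coordinates is injective. So both sides of a $2^t$-thick rectangle have affine dimension greater than $t$.

If the set in the lemma contains such a rectangle, it therefore contains a $t$-grid for which the $2t$ vectors

$$(x-x^{U_i})/2,\qquad(x-x^{V_j})/2$$

are linearly independent. Here we use that the two families have disjoint supports. Let $D$ be the integer matrix with these rows. Every point of the grid has $|\ell|\le5\varepsilon$, so $\|Dw\|_\infty\le5\varepsilon$.

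Now fix any grid in $N$ whose matrix $D$ has independent rows. The vector $Dw$ is Gaussian with covariance $\eta^2DD^\top$, and $\det(DD^\top)$ is a positive integer. Its density is thus at most $(2\pi\eta^2)^{-t}$, and

$$\Pr\big[\|Dw\|_\infty\le5\varepsilon\big]\le\Big(\frac{10\varepsilon}{\sqrt{2\pi}\,\eta}\Big)^{2t}\le\Big(\frac{4\varepsilon}\eta\Big)^{2t}=\big(4Z\,X_t(Z)\big)^{-t}.$$

Lemma 3 and a union bound complete the proof. ∎

### 7.5 Proof of Lemma 5

Write $\theta'=(w',b')$, $u=b'-b$ and $y_x=w\cdot x+b'$. Then $\ell(x)=y_x-u$. The variable $u$ is independent of $w$ and has density at most $1/\eta$. Put $I_0=[-\delta,\delta]$. For $J\in\{I,I_0\}$ and real $s$, define

$$F_J(s)=\frac{\#\{x\in N:y_x\in s+J\}}{|J|},$$

so that $F_J(u)=\nu(J)/|J|$. Put

$$\Lambda=\frac n\eta,\qquad m(\xi)=\sum_{x\in N}e^{-i\xi y_x},\qquad\varphi(s)=\frac1{2\pi}\int_{-\Lambda}^{\Lambda}m(\xi)e^{i\xi s}\,d\xi.$$

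The function $\varphi$ is real. The Fourier transform of $F_J$ is $m\,\widehat{k_J}$, where $k_J=\mathbf 1_{-J}/|J|$. Hence

$$F_J(s)=\frac1{|J|}\int_{s+J}\varphi\;+\;\Psi_J(s),\tag{2}$$

where $\Psi_J$ has Fourier transform $m\,\widehat{k_J}\,\mathbf 1_{|\xi|>\Lambda}$.

*High frequencies.* Distinct points of the cube are at Euclidean distance at least 2. For $|\xi|>\Lambda$, this gives

$$\mathbb E|m(\xi)|^2\le Z+Z^2e^{-2\eta^2\xi^2}\le2Z.$$

By Plancherel's theorem, $\mathbb E\|\Psi_J\|_2^2\le2Z\|k_J\|_2^2=2Z/|J|$. Thus $\mathbb E\,\Psi_J(u)^2\le2Z/(\eta|I|)$. By Markov's inequality, with probability at least $1-4/n^2$,

$$|\Psi_J(u)|\le n\sqrt{Z/(\eta|I|)}\qquad\text{for both }J.\tag{3}$$

*Low frequencies.* Fix $w$. Divide $[-2n\eta,2n\eta]$ into $4n^2$ cells of length $1/\Lambda$. On each cell, let $p$ be the Taylor polynomial of $\varphi$ of degree at most $n-1$ at the midpoint. Since $|\varphi^{(n)}|\le Z\Lambda^{n+1}$ and $Z\le2^n$, on that cell we have

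$$|\varphi-p|\le\frac{Z\Lambda\,2^{-n}}{n!}\le\frac1\eta.\tag{4}$$

Mark the endpoints of the cells and the real parts of the complex roots of all the nonzero polynomials $p$. There are at most $5n^3$ marks, and they do not depend on $u$. With probability $1-O(n^{-2})$, we have $|u|\le n\eta$ and every mark is farther than $\eta/n^5=n^2\delta$ from $u$.

In that case $u+I_0$ lies in one cell. Factoring the polynomial $p$ of that cell into linear factors gives, for $|s|\le\delta$,

$$|p(u+s)-p(u)|\le\big((1+n^{-2})^n-1\big)|p(u)|\le|p(u)|/3.\tag{5}$$

This also holds if $p$ is zero.

*Combining the two parts.* Let $\lambda=p(u)$ and $E=2n\sqrt{Z/(\eta|I|)}$, and note that $1/\eta\le E/2$. By (2)–(5), we have $|F_J(u)-\lambda|\le|\lambda|/3+E$ for both $J$. With $\lambda_+=\max\{\lambda,0\}$, and using $F_I\ge0$, we obtain

$$F_{I_0}(u)\le\tfrac43\lambda_++E,\qquad F_I(u)\ge\tfrac23\lambda_+-E.$$

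Hence $F_I(u)\ge F_{I_0}(u)/2-3E/2$. Multiplying by $|I|$ proves the lemma. ∎

### 7.6 Proof of Theorem 1

Write $A\lesssim B$ for $A\le(n^{\log n}/\tau)^{O(1)}B$, with an absolute constant in the exponent. Set

$$R=5n^8,\quad J=\lceil\log n\rceil,\quad\eta_j=\tau R^{-j},\quad\Delta_j=5n\eta_j,\quad K_j=K_\theta(\Delta_j).$$

Then $\Delta_{j+1}=\eta_j/n^7$, and $1/\eta_j\lesssim1$ for $j\le J$.

Realize the noise by a standard Brownian motion $\mathcal B$ in $\mathbb R^{n+1}$, with $\theta=\bar\theta+\mathcal B(\tau^2)$. Put $\theta_j=\bar\theta+\mathcal B(\tau^2-\eta_j^2)$. Then $\theta=\theta_j+\eta_j\gamma_j$, where $\gamma_j$ is standard Gaussian and independent of $\theta_j$. Define

$$N_j=\{x:|\ell_{\theta_j}(x)|\le3n\eta_j\},\qquad Z_j=|N_j|.$$

The parameter $t$ takes the two values $\lceil\log n\rceil$ and $\lceil\sqrt n\rceil$. When $Z_j\ge1$, put $\varepsilon_{j,t}=\eta_j/\big(8\sqrt{Z_jX_t(Z_j)}\big)$.

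**Step 1: the good event.** We require the following for all $0\le j\le J$ and both values of $t$. Conditions (c) and (d) are imposed only when $Z_j\ge1$.

- **(a)** $\|\gamma_j\|_1\le2n$ and $\|\theta\|_1\ge\tau$.
- **(b)** Every $x\in N_j$ has $|\ell(x)|\ge\eta_j/(n^2(Z_j+1))$.
- **(c)** The conclusion of Lemma 4 holds for $N_j$, $\eta_j$ and $t$.
- **(d)** The conclusion of Lemma 5 holds for $N_j$, $\eta_j$ and each of the intervals
$$[-\Delta_{j+2},\Delta_{j+2}],\qquad[0,\,n^5\eta_j/Z_j],\qquad[\varepsilon_{j,t},\,2\varepsilon_{j,t}]$$
that is contained in $[-\Delta_{j+1},\Delta_{j+1}]$.

Condition (a) fails with probability $e^{-\Omega(n)}$. This follows from Gaussian concentration and from the fact that each coordinate of $\theta$ lies in $[-\tau,\tau]$ with probability at most $0.8$.

Conditionally on $\theta_j$, the set $N_j$ and the intervals are fixed, and each $\ell(x)$ has density at most $1/\eta_j$. So (b), (c) and (d) each fail with probability $O(n^{-2})$. The total failure probability is $O(J/n^2)\le1/n$. From now on we assume all the conditions.

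By (a), we have $\tau\le\|\theta\|_1\le3n$ and $|\ell-\ell_{\theta_j}|\le2n\eta_j$. Thus

$$\{|\ell|\le n\eta_j\}\subseteq N_j\subseteq\{|\ell|\le\Delta_j\},\qquad K_{j+1}\le Z_j\le K_j.\tag{6}$$

Together with (b), this gives

$$1/\rho\lesssim Z_j+1.\tag{7}$$

Lemma 1 with $\delta=\Delta_{j+1}$ shows that, for every ordering,

$$\text{the cost of Algorithm 1}\ \lesssim\sqrt{Z_j+1}.\tag{8}$$

If some $Z_j$ is less than $n^{30}$, then both $1/\rho$ and this cost are $\lesssim1$. The theorem then follows from $\rho\le1$ and $\mathrm{DNNF}(f)\ge1$. So assume that $Z_j\ge n^{30}$ for all $j\le J$.

**Step 2: finding an even scale.** We claim that $K_j\le4RK_{j+1}$ for some $1\le j\le J$. The first interval in (d), together with (6), gives

$$K_{j+2}\ge\frac{K_{j+1}}{2R}-3n\sqrt{\frac{2K_j}{Rn^7}}\ge\frac{K_{j+1}}{2R}-\sqrt{K_j}.$$

If the claim is false, then $K_{j+2}<K_{j+1}/(4R)$ for $0\le j<J$, and hence

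$$K_{j+1}\le4R\sqrt{K_j}.$$

The numbers $\kappa_j=K_j/(16R^2)$ then satisfy $\kappa_{j+1}\le\sqrt{\kappa_j}$ and $\kappa_0\le2^n$. So $\kappa_J\le2$, and $Z_J\le32R^2<n^{30}$. This contradiction proves the claim.

Fix $j$ as in the claim and write $Z=Z_j$ and $\eta=\eta_j$. Then $K_{j+1}\ge Z/(4R)$. Suppose that an interval $I$ covered by (d) has length $\beta\eta$ with $\beta Z\ge n^5$. Then

$$\#\{x:\ell(x)\in I\}\ \ge\ \frac{\beta Z}{80n}-3n\sqrt{\beta Z}\ \ge\ \frac{\beta Z}{n^2}.\tag{9}$$

**Step 3: the margin and the upper bound.** Since $Z\ge n^{30}$, the interval $[0,n^5\eta/Z]$ is covered by (d). By (9) it contains a value of $\ell$, so $\rho\lesssim1/Z$. With (7), we obtain

$$Z\lesssim1/\rho\lesssim Z.\tag{10}$$

Part (i) follows from (8) and (10).

**Step 4: the lower bound.** Fix either value of $t$, and write $X=X_t(Z)$ and $\varepsilon=\varepsilon_{j,t}$. We show that

$$8^{-t}\sqrt{Z/X}\lesssim\mathrm{DNNF}(f).\tag{11}$$

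This is trivial if $Z/X<n^{30}$. Otherwise $\beta=1/(8\sqrt{ZX})$ satisfies $2\beta\le n^{-7}$ and $\beta Z\ge n^5$. By (9), the set $T=\{x:\varepsilon\le\ell(x)\le2\varepsilon\}$ has at least $\sqrt{Z/X}/(8n^2)$ points. By (6), the slab $\{|\ell|\le5\varepsilon\}$ lies in $N_j$, so by (c) it contains no $2^t$-thick rectangle. Lemma 2 with $g=f$ and $L=2^t$ gives (11).

For $t=\lceil\log n\rceil$, we have $8^t\sqrt X\le8n^3Z^{7/\log\log n}$. For $t=\lceil\sqrt n\rceil$, we have $8^t\sqrt X\le8\cdot2^{4\sqrt n}$. Substituting these bounds into (11) and using (10) proves (ii). ∎

### 7.7 Proof of Theorem 2

Write $\ell_i=\ell_{\theta^i}$ and $f_i=f_{\theta^i}$.

**(i)** Split $x=(y,z)$ into halves and write $\ell_i(x)=a_i(y)-c_i(z)$ as in Section 7.1. For each $i$, sort all the $y$ and all the $z$ into one list by the values $a_i(y)$ and $c_i(z)$, placing $z$ before $y$ in a tie. Their ranks are distinct binary strings of length $m=\lceil n/2\rceil+1$. We have $f_i(y,z)=1$ exactly when $y$ has the larger rank.

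The *signature* of $(y,z)$ records, for each $i$, the prefix of the rank of $y$ up to and including the first bit where it differs from the rank of $z$. The signature determines every $f_i$, and hence $g$. The inputs with a given signature form a rectangle, and these rectangles partition the cube. Each $y$ or $z$ occurs in at most $m^h$ of them, because it determines the signature once the prefix lengths are given.

Build one conjunction of literals for each $y$ and each $z$. Represent each accepted rectangle as the $\wedge$ of two disjunctions of these terms, and take the $\vee$ over the accepted rectangles. This is a deterministic DNNF of size $O\big((n+m^h)2^{n/2}\big)$.

**(ii)** There are finitely many $G$, so it suffices to treat one. Permuting or negating the vectors $\theta^i$ preserves their distribution, and ties have probability zero. We may therefore assume that $G(1,1,\dots,1)=1$ and $G(-1,1,\dots,1)=-1$.

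Apply Lemma 4 to $\theta^1$, with $\theta'=0$, $\eta=1$, $N=\{-1,1\}^n$ and $t=\lceil\sqrt n\rceil$. Here $\varepsilon=2^{-n/2-n/t-3}$. With probability $1-o(1)$, the slab $\{|\ell_1|\le5\varepsilon\}$ contains no $2^t$-thick rectangle, and $\|\theta^i\|_1\le2n$ for all $i$. Let

$$T=\{x:\ \varepsilon\le\ell_1(x)\le2\varepsilon,\ \ \ell_i(x)\ge1\text{ for all }i\ge2\}.$$

Each $x$ belongs to $T$ with the same probability $p=(1+o(1))\,2^{1-h}\varepsilon/\sqrt{2\pi(n+1)}$.

For $x\ne y$, the correlation of $\ell_i(x)$ and $\ell_i(y)$ is $r=(x\cdot y+1)/(n+1)$, and $1-r^2\ge2/(n+1)$. The bivariate Gaussian density and orthant formulas give

$$\Pr[x,y\in T]\le\frac{\varepsilon^2}{2\pi(n+1)\sqrt{1-r^2}}\Big(\frac14+\frac{\arcsin r}{2\pi}\Big)^{h-1}.$$

This is at most $(1+o(1))p^2$ when $|r|\le n^{-1/4}$, and it is always $O(\sqrt n)\,p^2$. By Hoeffding's inequality, only an $e^{-\Omega(\sqrt n)}$ fraction of the pairs have $|r|>n^{-1/4}$. Since $p2^n\to\infty$, Chebyshev's inequality shows that, with probability $1-o(1)$,

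$$|T|\ge p2^{n-1}=\Omega\big(2^{n/2-\sqrt n}/\sqrt n\big).\tag{12}$$

For $i\ge2$, round the coefficients of $(n+1)\ell_i$ to the nearest integers, and call the result $\hat\ell_i$. The condition $\hat\ell_i\ge(n+1)/2$ follows from $\ell_i\ge1$ and implies $\ell_i\ge0$. Let $g'$ be the conjunction of $g$ with these $h-1$ conditions. Wherever they hold, $g=f_1$. So $g'$ equals $1$ on $T$ and equals $-1$ wherever $\ell_1<0$. Lemma 2 and (12) give

$$\mathrm{DNNF}(g')\ge2^{n/2-4\sqrt n}/n^{O(1)}.$$

It remains to show that $\mathrm{DNNF}(g')\le n^{O(h)}\mathrm{DNNF}(g)$. Take a smooth DNNF for $g$. On the variables of any gate, the vector of partial sums of $\hat\ell_2,\dots,\hat\ell_h$ takes $n^{O(h)}$ values. Make one copy of the gate for each value, accepting exactly the satisfying assignments with that value. A copy of an $\vee$-gate joins the corresponding copies of its children. A copy of an $\wedge$-gate is a disjunction over the ways of splitting the value between its children. At the output, keep the values that satisfy the conditions. This is a DNNF for $g'$ of the stated size, and (ii) follows. ∎

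### 7.8 Proof of Corollary 2

Lemma 1 with $\delta=\rho\|\theta\|_1/2$ gives size $O(n/\rho)$, because $K(\delta)=0$. With $\delta=3\|\theta\|_1$ it gives size $O(n2^{n/2})$.

For the lower bound we may assume that $s$ is large. Let $m$ be the largest integer with $m/2+2\sqrt m\le\log s$. Then $m\le n$ and $m/2\ge\log s-O(\sqrt{\log s})$. Fix a vector $\theta$ for which the events in the proof of Theorem 2(ii) hold, with $h=1$ and $m$ variables.

Multiply $\theta$ by $(m+1)/\varepsilon$. Round the weights to the nearest integers and the bias to the nearest element of $\mathbb Z+1/2$. The rounding changes each value by at most $(m+1)/2$, so it preserves the sign wherever $|\ell_\theta|\ge\varepsilon$. By Lemma 2 and (12), the new neuron has DNNF size at least $2^{m/2-5\sqrt m}$.

Its values have absolute value at least $1/2$, and its coefficient vector has $\ell_1$-norm $O(m^2/\varepsilon)$. Its margin is therefore at least $2^{-m/2-2\sqrt m}\ge\rho$. Give the remaining $n-m$ variables weight zero. This changes neither the margin nor the DNNF size. ∎

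### 7.9 Proof of Corollary 3

Take a neuron $f$ from Theorem 2(ii) with $h=1$. Let $z_i=1$ if $x_i=-\operatorname{sign}(w_i)$ and $z_i=0$ otherwise. Then $f=1$ exactly when $\sum_i|w_i|z_i\le(b+\|w\|_1)/2$, which is a knapsack constraint. We convert a $(\max,+)$-circuit of size $s$ for this knapsack into a DNNF of size $O(ns)$ for $f$. The first step is standard [13].

Assume that every gate reaches the output. By distributivity, a gate $v$ computes $\max_{y\in Y_v}c\cdot y$ on the profit vector $c$, for a finite set $Y_v\subseteq\mathbb N^n$. A $\max$-gate takes the union of these sets and a $+$-gate takes their sumset. Let $Y$ be the set at the output.

- Taking $c$ to be a unit vector shows that $Y\subseteq\{0,1\}^n$.
- Taking $c=y\in Y$ shows that $y$ is feasible.
- Taking $c$ to be a feasible $z$ shows that $z\le y$ for some $y\in Y$.

So the feasible set is the downward closure of $Y$. Let $S_v$ be the set of variables below $v$. The children of a $+$-gate have disjoint variable sets, since otherwise some $y\in Y$ would have an entry of at least 2.

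For each $v$, we build a DNNF on $S_v$ expressing that the restriction of $z$ to $S_v$ is dominated by some $y\in Y_v$. An input becomes the constant true, and a $+$-gate becomes an $\wedge$-gate. A $\max$-gate becomes an $\vee$-gate, where each child $u$ is conjoined with the literals $z_i=0$ for $i\in S_v\setminus S_u$. This uses $O(n)$ gates for each original gate. Hence $s=\Omega(2^{n/2-5\sqrt n}/n)$. ∎
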